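\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\diag{\mathrm{diag}}

\title{A Short Proof of the Characterization of $E$-optimal Designs\\
for Comparison with Control in Dose-Escalation Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Suppose that increasing doses of a drug are to be compared with a placebo in successive cohorts of volunteers, with one new dose becoming available in each cohort. Rosa and Harman showed that an approximate design for such a study is $E$-optimal exactly when the placebo takes up half of every cohort and the doses are equally replicated. We give a short, self-contained proof of this result. Instead of eliminating the cohort effects, we keep them as variables of a quadratic form that has a zero at the same point for all designs. The two optimality conditions say that the partial derivatives vanish at this point, and their sufficiency is the inequality $a^2+b^2\geq(a+b)^2/2$. No earlier optimality result is used. The accompanying theorems on $c$-, $LV$- and $MV$-optimality are also obtained in a few lines each.
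\bigskip

\emph{Keywords:} $E$-optimality; dose-escalation studies; comparison with control; Senn designs; approximate block designs

\section{Introduction}

When a drug is first given to humans, safety requires that its doses be introduced one at a time, starting from the lowest. The volunteers are therefore treated in cohorts, and the $k$-th cohort may receive only the placebo and the first $k$ doses. As the responses can differ systematically between cohorts, the resulting experiment is a block design in which some treatment-block combinations are forbidden.

This formulation is due to \cite{Bailey09}, and \cite{Senn09} pointed out the importance of the comparisons with the placebo. The optimal approximate designs for these comparisons were found by \cite{RosaHarman17}. Their main result is the description of all $E$-optimal designs (Theorems 1 and 2; we refer throughout to the arXiv version of their paper). Its proof takes the optimal criterion value and the optimal treatment proportions from \cite{RosaHarman16}, solves an auxiliary convex problem, and bounds an eigenvalue by means of the Birkhoff-von Neumann theorem.

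The simplest earlier proof known to us is that of \cite{Rosa18}, whose Theorem 1 gives the same characterization for unconstrained block designs. It has four parts. The treatment proportions and the optimal value are again derived from Theorems 1 and 6 of \cite{RosaHarman16}. The share of the control in each block is found from a Rayleigh quotient and a constrained minimization. Feasibility is deduced from connectedness. Finally, the smallest eigenvalue is identified by examining the largest coordinate of an eigenvector, as in \cite{MajumdarNotz}.
\bigskip

In this paper, we replace all four parts by one lemma on a weighted sum of squares, whose proof consists of two displayed lines. In particular, the optimal value and the optimal treatment proportions come out of the argument, so the theory of \cite{RosaHarman16} is no longer needed. All the theorems below are due to \cite{RosaHarman17}; our contribution is the proofs.

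Some of the ingredients are well known. Writing an information matrix as a minimum over the nuisance parameters is standard, see \cite{Gaffke87} and Chapter 3 of \cite{puk}. Bounding the information by a regression function of constant absolute value is an idea familiar from \cite{Elfving52} and, for $E$-optimality, from \cite{PukStudden}. The vector of ones serves as a test vector in both earlier proofs.

\subsection{Notation}

We write $1_n$ for the vector of $n$ ones, $I_n$ for the identity matrix of order $n$, and $\lVert x\rVert$ for the Euclidean norm. For a symmetric matrix $A$, its least eigenvalue is $\lambda_{\min}(A)=\min_{x\neq0}x^TAx/\lVert x\rVert^2$.

\section{The Model}

There are $N$ subjects in $t$ cohorts, a placebo labelled $0$, and $n\geq2$ doses labelled $1,\ldots,n$ in increasing order. If subject $j$ belongs to cohort $k(j)$ and receives treatment $i(j)$, the response is
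\begin{equation}\label{eModel}
Y_j=\mu+\tau_{i(j)}+\theta_{k(j)}+\varepsilon_j,\quad j=1,\ldots,N,
\end{equation}
with independent errors of mean zero and variance $\sigma^2$. The parameters of interest are $\delta_i=\tau_i-\tau_0$, $i=1,\ldots,n$.

An (approximate) \emph{design} $\xi$ specifies the proportion $\xi(i,k)\geq0$ of all subjects who are in cohort $k$ and receive treatment $i$. We require that
\begin{itemize}
\item[(i)] $\xi(i,k)=0$ whenever $i>k$;
\item[(ii)] $\sum_{i=0}^n\xi(i,k)=1/t$ for $k=1,\ldots,t$.
\end{itemize}
A design is \emph{standard} if $t=n$ and \emph{extended} if $t=n+1$. Let $r_i=\sum_k\xi(i,k)$, let $R=\diag(r_1,\ldots,r_n)$, and let $Z$ be the $n\times t$ matrix with entries $\xi(i,k)$, $i\geq1$.

With $\delta_0=0$ and $\eta_k=\mu+\tau_0+\theta_k$, the mean response to treatment $i$ in cohort $k$ is $\delta_i+\eta_k$. The moment matrix for $(\delta_1,\ldots,\delta_n,\eta_1,\ldots,\eta_t)$ and its Schur complement are
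$$
\begin{bmatrix}R&Z\\Z^T&I_t/t\end{bmatrix}
\quad\text{and}\quad C=C(\xi)=R-tZZ^T.
$$
By the usual least-squares theory, $\delta_1,\ldots,\delta_n$ are all estimable if and only if $C$ is positive definite, and then their estimators have the variance matrix $\sigma^2C^{-1}/N$. Such a design is called \emph{feasible}, and $C$ is its information matrix, denoted by $N_A(\xi)$ in \cite{RosaHarman17}.
\bigskip

For $x\in\mathbb{R}^n$ and $y\in\mathbb{R}^t$, put $x_0=0$ and
$$
S(x,y)=\sum_{i=0}^n\sum_{k=1}^t\xi(i,k)(x_i-y_k)^2.
$$
Then $S(x,y)=x^TRx-2x^TZy+\lVert y\rVert^2/t=x^TCx+\lVert y-tZ^Tx\rVert^2/t$, so that
\begin{equation}\label{eMin}
x^TCx=\min_y S(x,y).
\end{equation}

\section{$E$-optimality}

An $E$-optimal design is a feasible design with the greatest possible value of $\lambda_{\min}(C)$. At the point $x=1_n$, $y=1_t/2$, every difference $x_i-y_k$ is $\pm1/2$. Since the weights sum to one, every design satisfies
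\begin{equation}\label{eBound}
n\lambda_{\min}(C)\leq1_n^TC1_n\leq S(1_n,1_t/2)=\frac14.
\end{equation}
It remains to determine which designs attain this bound.

\begin{lemma}\label{lMain}
A design $\xi$ has $\lambda_{\min}(C)=1/(4n)$ if and only if
\begin{equation}\label{eCond}
r_i=\frac1{2n}\quad(i=1,\ldots,n)
\qquad\text{and}\qquad
\xi(0,k)=\sum_{i=1}^n\xi(i,k)\quad(k=1,\ldots,t).
\end{equation}
\end{lemma}

The lemma and the theorems that follow are proved in the appendix.

\subsection{Standard Designs}

The \emph{Senn design} divides each cohort evenly between the placebo and the newest dose: its non-zero weights are $\xi(0,k)=\xi(k,k)=1/(2n)$, $k=1,\ldots,n$. It clearly satisfies \eqref{eCond}.

\begin{theorem}\label{tStd}
The Senn design is $E$-optimal among the standard designs, and no other standard design is.
\end{theorem}

\subsection{Extended Designs}

Let $t=n+1$. The \emph{uniformly extended Senn design} has $\xi(0,k)=1/(2t)$ for all $k$, and its other non-zero weights are $\xi(i,i)=1/(2t)$ and $\xi(i,t)=1/(2nt)$, $i=1,\ldots,n$. The placebo occupies half of each cohort and $r_i=(n+1)/(2nt)=1/(2n)$, so this design also satisfies \eqref{eCond}.

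\begin{theorem}\label{tExt}
The $E$-optimal extended designs are precisely those with $\xi(0,k)=1/(2t)$ for $k=1,\ldots,t$ and $r_i=1/(2n)$ for $i=1,\ldots,n$.
\end{theorem}

\subsection{Interpretation of $E$-optimality}

The bound \eqref{eBound} also explains why the $E$-optimal designs are the best ones for comparing the average dose effect with the placebo. This $c$-optimality property is Theorem 3 of \cite{RosaHarman17}, where it is derived from the General Equivalence Theorem.

\begin{theorem}\label{tC}
In both the standard and the extended case, each $E$-optimal design gives the smallest variance of the least-squares estimator of $\sum_{i=1}^n\delta_i/n$ among the feasible designs.
\end{theorem}

\section{$LV$-optimality}

The latest variance criterion of \cite{Senn09} concerns the interim analyses. For $k=1,\ldots,t$, the $k$-th \emph{latest variance} is the variance of the least-squares estimator of $\delta_{\min(k,n)}$ computed from cohorts $1,\ldots,k$. The competing designs are those for which all of these estimators exist, and an $LV$-optimal design minimizes the $t$ variances simultaneously.

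The \emph{highest-dose extended Senn design} is the extended design that divides cohort $k$ evenly between the placebo and dose $\min(k,n)$. The next statement combines Theorems 4 and 5 of \cite{RosaHarman17}.

\begin{theorem}\label{tLV}
The Senn design and the highest-dose extended Senn design are $LV$-optimal among the standard and the extended designs, respectively.
\end{theorem}

\section{$MV$-optimality}

An $MV$-optimal design is a feasible design for which the largest diagonal entry of $C^{-1}$ is as small as possible. The bound on the last of the latest variances yields Theorem 6 of \cite{RosaHarman17}, by the same deduction as in that paper.

\begin{theorem}\label{tMV}
The Senn design is $MV$-optimal among the standard designs.
\end{theorem}

\section{Discussion}

The information matrix $C$ is quadratic in the design weights, whereas $S$ is linear in them. This accounts for the form of the characterization: the conditions \eqref{eCond} are stationarity equations at a point that does not depend on the design, so they are linear, with one equation for each dose and one for each cohort.

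The proof of Lemma \ref{lMain} uses only \eqref{eMin} and the fact that the weights are non-negative and sum to one. For any number of blocks with relative sizes $s_1,\ldots,s_t>0$, identity \eqref{eMin} holds for the information matrix $C=R-Z\,\diag(s_1,\ldots,s_t)^{-1}Z^T$, again by completing the square. Hence \eqref{eCond} characterizes $E$-optimality within every class of block designs that contains a solution of \eqref{eCond}. In the absence of constraint (i), one solution is $\xi(0,k)=s_k/2$ and $\xi(i,k)=s_k/(2n)$ for $i\geq1$. The same argument therefore proves Theorem 1 of \cite{Rosa18} as well.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lMain}]
Let $F(x,y)=S(x,y)-\lVert x\rVert^2/(4n)$. By \eqref{eMin} and \eqref{eBound}, we have $\lambda_{\min}(C)=1/(4n)$ if and only if $F\geq0$ everywhere.

Suppose that $F\geq0$. Since $F(1_n,1_t/2)=0$, this point is a minimum, and there
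$$
0=\frac{\partial F}{\partial x_i}=r_i-\frac1{2n},
\qquad
0=\frac{\partial F}{\partial y_k}=\xi(0,k)-\sum_{i=1}^n\xi(i,k).
$$
These are the equations \eqref{eCond}.

Conversely, suppose that \eqref{eCond} holds. Substituting for $\xi(0,k)$ and using $a^2+b^2\geq(a+b)^2/2$, we get
$$
S(x,y)=\sum_{i=1}^n\sum_{k=1}^t\xi(i,k)\big[y_k^2+(x_i-y_k)^2\big]
\geq\frac12\sum_{i=1}^nr_ix_i^2=\frac{\lVert x\rVert^2}{4n},
$$
that is, $F\geq0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{tStd} and \ref{tExt}]
By Lemma \ref{lMain}, the designs satisfying \eqref{eCond} are exactly those attaining the upper bound $1/(4n)$ on $\lambda_{\min}(C)$; in particular, they are feasible. Such designs exist in both cases, namely the Senn design and its uniform extension. Thus $E$-optimality is equivalent to \eqref{eCond}. By (ii), the second condition in \eqref{eCond} means that $\xi(0,k)=1/(2t)$, which proves Theorem \ref{tExt}.

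If $t=n$ and \eqref{eCond} holds, all row and column sums of $Z$ equal $1/(2n)$, and so $\sum_{i,k=1}^n(k-i)\xi(i,k)=0$. By (i), no term of this sum is negative. Hence $Z$ is diagonal, $Z=I_n/(2n)$, and $\xi$ is the Senn design. This proves Theorem \ref{tStd}.
\end{proof}

The remaining proofs use the Cauchy-Schwarz inequality in the form
\begin{equation}\label{eCS}
(x^TAx)(x^TA^{-1}x)\geq\lVert x\rVert^4\quad\text{for positive definite }A.
\end{equation}

\begin{proof}[Proof of Theorem \ref{tC}]
The variance in question is $\sigma^2\,1_n^TC^{-1}1_n/(Nn^2)$. By \eqref{eBound} and \eqref{eCS}, every feasible design has $1_n^TC^{-1}1_n\geq4n^2$. An $E$-optimal design has $1_n^TC^{-1}1_n\leq n/\lambda_{\min}(C)=4n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tLV}]
Fix $k$ and let $d=\min(k,n)$. The first $k$ cohorts involve no dose above $d$, and their information matrix for $\delta_1,\ldots,\delta_d$ is
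$$
C_k=\sum_{l=1}^k\big(\diag(z_l)-tz_lz_l^T\big),\qquad z_l=\big(\xi(1,l),\ldots,\xi(d,l)\big)^T.
$$
Under a competing design, each $\delta_i$ with $i\leq d$ is estimable from the first $i\leq k$ cohorts. Hence $C_k$ is positive definite, and the $k$-th latest variance is $\sigma^2(C_k^{-1})_{dd}/N$. From \eqref{eCS}, (i) and the inequality $u-tu^2\leq1/(4t)$,
\begin{equation}\label{eLV}
\frac1{(C_k^{-1})_{dd}}\leq(C_k)_{dd}=\sum_{l=d}^k\big(\xi(d,l)-t\,\xi(d,l)^2\big)\leq\frac{k-d+1}{4t}.
\end{equation}
Both designs in the theorem use a single dose in each cohort, so $C_k$ is diagonal, and they have $\xi(d,l)=1/(2t)$ for $d\leq l\leq k$. They therefore attain equality throughout \eqref{eLV}, for every $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tMV}]
For $k=t=n$, we have $C_k=C$, and \eqref{eLV} requires only that $C$ be positive definite. Thus $(C^{-1})_{nn}\geq4n$ for every feasible standard design, while the Senn design has $C^{-1}=4nI_n$.
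\end{proof}

\end{document}
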